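# Identifying the life-course distribution from short overlapping cohorts with tiered background knowledge and latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-cohort designs aim at causal pathways that no single study observes from beginning to end. Methods based on the conditional independencies within each dataset generally return many equivalence classes and leave the joint distribution open. We show that the joint distribution itself can be identified, under conditions that the datasets can confirm. The variables are discrete and follow an unknown DAG with any number of latent variables and no bound on lags. We assume a form of faithfulness that holds for almost all parameters, and that each measured variable directly affects a non-binary shared variable in the next tier. If certain rank equalities hold, each within one dataset, then explicit formulas give the joint law of all measured variables, and hence a single PAG. They also extend the short-term effect of an early intervention to the whole life course. The equalities hold generically with windows whose length does not grow with the time span. We prove this for all repeating graphs when datasets overlap in time, and for first-order systems even when no two unshared variables are ever measured together. For a hidden process with $q^k$ states behind a $q$-level variable, exactly $2k+3$ waves are needed.

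**Keywords:** Causal discovery, data fusion, latent variables, multi-cohort studies, rank constraints

## 1. Introduction

This paper asks when a collection of short cohort studies can replace a study that follows the same people for life and measures everything. The question comes from Bang and Didelez (2025), whose tiered IOD (tIOD) algorithm combines overlapping datasets with a known temporal ordering. Their goal is to learn how modifiable factors in early life affect health decades later. They also suggest studying temporal processes of which each dataset records only some components.

The tIOD algorithm lists the partial ancestral graphs (PAGs) that agree with the independence model of every dataset. This list can be very long, and it does not quantify any relation between variables from different studies. A single lifelong confounder, such as a genotype, can remove all conditional independencies. Statistical matching does produce a joint distribution, but it usually assumes that the unshared variables are independent given the shared ones. That assumption is regarded as untestable, and the same confounder makes it false.

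Our starting point is that an early variable leaves a trace in later cohorts, because it affects its successors, which affect theirs. If it also has a separate connection to a late outcome, then this connection raises the rank of a probability table that a late cohort does observe. We give conditions, checkable in the data, under which this trace cannot be masked. The absence of a rank increase then proves a statement about variables that were never measured together.

This leads to the *tiered rank fusion* (tRF) algorithm and the following results.

1. Whenever its checks succeed, tRF returns the true joint distribution and PAG. No knowledge of the graph is needed beyond the tiers and a carry-over assumption (Theorem 5).
2. The same matrices turn the short-term effect of an early intervention into its lifelong effect (Theorem 6).
3. The checks succeed for almost all parameters of two broad classes of latent variable models, with windows that do not depend on the total time span (Theorems 8 and 9).
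4. For a general hidden Markov process, the number of waves that tRF needs is exactly optimal (Theorem 10).

### 1.1 Related work

The ION and IOD algorithms (Tillman et al., 2008; Tillman and Spirtes, 2011) and their successors (Triantafillou and Tsamardinos, 2015; Bang and Didelez, 2025; Hahn et al., 2026) work with independence models. Tsamardinos et al. (2012) showed that faithfulness can imply a dependence between variables that are not jointly measured, and predicted its strength in linear models. Further identification has been obtained from restricted functional forms (Dhir and Lee, 2020; Huang et al., 2020). We place no restriction on the form of the mechanisms.

The reconstruction formulas that we use are known from realisation theory and spectral learning (Jaeger, 2000; Hsu et al., 2012) and from the tomography of spin chains (Baumgratz et al., 2013). The closest result is that of Huang et al. (2016): windows of logarithmic length determine a generic stationary hidden Markov model of given order. These reconstructions rest on a global hypothesis, such as a bound on the hidden state, which ensures that the window has reached the full rank. We derive the required global rank statement from local checks, against alternatives with arbitrary lags and latent structure.

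Using neighbouring measurements as proxies for a hidden state is also established (Allman et al., 2009; Hu and Shum, 2012; Miao et al., 2018). Long-term effects have been identified from assumed surrogacy or proxy structures (Athey et al., 2019; Ghassami et al., 2022; Imbens et al., 2022; Hung and Chen, 2026). Here the validity of the proxies is a conclusion. Rank versions of faithfulness have been used for discovery from a single dataset, both in linear models (Huang et al., 2022) and in discrete ones (Mazaheri et al., 2026). To our knowledge, the fusion rule in Proposition 3 and the identification theorems built on it are new.

### 1.2 Overview

Section 2 describes the data and Section 3 the assumptions. Section 4 presents the fusion rule and Section 5 the tRF algorithm. Section 6 determines how long the cohorts must be and compares tRF with tIOD. Section 7 discusses limitations. Terminology, the pseudo-algorithm and all proofs are in Appendices A, B and C.

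## 2. Overlapping cohort studies

Let $\mathcal D$ be a DAG over measured variables $\mathbf V$ and latent variables $\mathbf L$. Each variable has finitely many levels, and at least two. A parameter $\theta\in\Theta$ consists of one conditional probability table per node, and $P_\theta$ is the resulting law. The true parameter is strictly positive, and we write $P$ for its law. The graph, the number of latent variables and their numbers of levels are unknown. Mechanisms may change with age.

There are datasets $\mathbf V_1,\dots,\mathbf V_n$ with union $\mathbf V$, all describing the same population. We work in the oracle case, where each margin $P(\mathbf V_i)$ is known. A tiered ordering $\tau:\mathbf V\to\{1,\dots,T\}$ assigns each measured variable to a *wave*. No variable is an ancestor of a variable in an earlier wave.

Some variables $\mathbf X\subseteq\mathbf V$, the *anchors*, are used to link the studies. Repeated measurements of BMI category are an example. We write $\mathbf X_t\neq\emptyset$ for the anchors in wave $t$ and $\mathbf X_{a:b}$ for those in waves $a,\dots,b$. The other measured variables are *satellites*.

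Fix $k\ge0$ with $T\ge 2k+3$. A wave $t$ is *interior* if $k+2\le t\le T-k-1$. For such $t$ we define a recent past and three futures of increasing length:
$$
\mathbf R_t=\mathbf X_{t-k-1:t},\qquad \mathbf F_t=\mathbf X_{t:t+k},\qquad \mathbf F_t^+=\mathbf X_{t:t+k+1},\qquad \mathbf G_t=\mathbf X_{t:\min(t+2k+2,\,T)} .
$$

**Definition 1 ($k$-design).** The datasets form a *$k$-design* if

- (i) the anchors of any $2k+3$ consecutive waves are contained in some dataset, and
- (ii) each satellite $A$ lies in an interior wave $t$, and $\{A\}\cup\mathbf R_t\cup\mathbf G_t$ is contained in some dataset.

No dataset needs to span more than $3k+4$ waves, however large $T$ is. No two satellites need to be measured together.

## 3. Background knowledge and rank faithfulness

Besides the tiers we use one piece of background knowledge.

**Assumption 1 (Carry-over).** Every $V\in\mathbf V$ with $\tau(V)<T$ has a child in $\mathbf X_{\tau(V)+1}$ with at least three levels.

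We need not know which child this is. For a repeatedly measured anchor with three or more levels, it suffices that the anchor affects its own next value. Some assumption of this kind is unavoidable. If a variable in wave 1 has no children, then a latent common cause of it and a variable in wave $T$ can be added without changing any dataset that omits one of the two.

**Definition 2 (Tables and slices).** For $\mathbf R,\mathbf C\subseteq\mathbf V$, the *table* $P[\mathbf R;\mathbf C]$ is the matrix with entry $P(\mathbf R=\rho,\mathbf C=\gamma)$ in row $\rho$ and column $\gamma$. The two sets may overlap, and incompatible values give the entry zero. For $\mathbf Z\subseteq\mathbf R$, a *row $\mathbf Z$-slice* is the submatrix of rows in which $\mathbf Z$ takes one fixed value. *Column slices* are defined likewise.

**Assumption 2 (Rank faithfulness).** For all $\mathbf R,\mathbf C\subseteq\mathbf V$ and all $\theta\in\Theta$,
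$$\operatorname{rank}P_\theta[\mathbf R;\mathbf C]\le\operatorname{rank}P[\mathbf R;\mathbf C].$$

Thus a rank deficiency must be due to the structure of the model and not to the values of its parameters. For every DAG and every choice of state spaces, Assumption 2 holds for Lebesgue almost every parameter. It also implies ordinary faithfulness on $\mathbf V$. Both facts are shown in Appendix A.

## 4. The fusion rule

The following rule adds a variable to a table without that variable having been measured with the others.

**Proposition 3 (Fusion rule).** *Let Assumption 2 hold. Let $Z\in\mathbf R$ have at least three levels, and let $A\in\mathbf V$ be a parent of $Z$. If every row $Z$-slice of $P[\mathbf R;\mathbf C]$ has the same rank as the whole table, then*
$$\operatorname{rank}P[\mathbf R\cup\{A\};\mathbf C]=\operatorname{rank}P[\mathbf R;\mathbf C].$$
*The same holds with rows and columns exchanged.*

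The proof, in Appendix C, moves probability between two levels of $Z$ in a way that depends on $A$. The slice at a third level is unaffected. Since the rank cannot rise, this slice holds the row space fixed.

An equality of ranks gives an identification formula through a standard fact of linear algebra. We write $M^\dagger$ for the Moore–Penrose inverse of $M$.

**Lemma 4 (Completion).** *If $\mathbf R\subseteq\mathbf R'$, $\mathbf C\subseteq\mathbf C'$ and $\operatorname{rank}P[\mathbf R';\mathbf C']=\operatorname{rank}P[\mathbf R;\mathbf C]$, then*
$$P[\mathbf R';\mathbf C']=P[\mathbf R';\mathbf C]\;P[\mathbf R;\mathbf C]^\dagger\;P[\mathbf R;\mathbf C'].$$

The right-hand side needs only the margins on $\mathbf R'\cup\mathbf C$ and on $\mathbf R\cup\mathbf C'$.

## 5. The tRF algorithm

For interior $t$ let $r_t=\operatorname{rank}P[\mathbf R_t;\mathbf F_t^+]$. The algorithm begins with two checks.

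- **(C1)** For every interior $t$, every row $\mathbf X_{t-k-1}$-slice of $P[\mathbf R_t;\mathbf F_t]$ has rank $r_t$.
- **(C2)** For every satellite $A$, with $t=\tau(A)$, every column $\mathbf X_{t+1}$-slice of $P[\mathbf R_t;\mathbf F_t^+]$ has rank $r_t$, and $P[\mathbf R_t\cup\{A\};\mathbf G_t]$ has rank $r_t$.

In a $k$-design, each of these comparisons is made inside one dataset. Condition (C1) says that the rank does not rise when one more future wave is added, and does not fall when the earliest wave is held fixed. Condition (C2) says that the rank also survives fixing the next wave, and that the satellite adds no new direction for predicting the anchors.

If the checks succeed, the algorithm joins the cohorts in time using the matrices
$$B_t=P[\mathbf R_t;\mathbf F_t]^\dagger\,P[\mathbf R_t;\mathbf F_t^+].$$
It then attaches the satellites one at a time using Lemma 4. Appendix B lists the steps.

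**Theorem 5 (Identification).** *Let Assumptions 1 and 2 hold, and let the datasets form a $k$-design. If (C1) and (C2) hold, then tRF returns the joint law $P(\mathbf V)$ and the PAG of $\mathcal D$ over $\mathbf V$.*

*In particular, all models that satisfy the two assumptions and reproduce the margins $P(\mathbf V_1),\dots,P(\mathbf V_n)$ have the same joint law and the same PAG, whatever their graphs and latent variables.*

The proof is in Appendix C. It applies the fusion rule to the rows to reach back to wave 1, and to the columns to insert the satellites. Anything identified by a lifelong study of all of $\mathbf V$ is therefore identified by the short cohorts.

The matrices $B_t$ also remain valid under earlier interventions.

**Theorem 6 (Long-term effects).** *Let Assumptions 1 and 2 and (C1) hold, and let $1\le s\le T-2k-2$. Let $P^*$ arise from replacing the conditional probability tables of some anchors in waves up to $s$, for instance by setting them to fixed values. Suppose that each of these anchors has at least three levels or has an anchor as a parent. Then, for every interior $t\ge s+k+1$,*
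$$P^*[\mathbf X_{1:t};\mathbf F_t^+]=P^*[\mathbf X_{1:t};\mathbf F_t]\,B_t .$$
*Hence $P^*(\mathbf X_{1:T})$ is determined by $P^*(\mathbf X_{1:s+2k+1})$ and the observational margins of a $k$-design.*

A trial with $2k+1$ waves of follow-up thus yields the effect at every later age. The confounding in the observational cohorts may persist for life.

**Example 1 (A lifelong confounder).** Let $X_t$ be BMI in three categories, with $X_t\to X_{t+1}$. Let a latent genotype $H$ with three classes be a parent of every $X_t$. Generically no conditional independence holds among the $X_t$. Take $k=1$. All tables in (C1) have rank at most 9, because $(X_t,H)$ separates past from future. The slices attain rank 9 when $X_{t-1}$ and $X_{t+1}$ copy $H$ and the other variables are uniform. Hence they attain it for almost all parameters. Cohorts covering every five consecutive waves therefore identify the law of the entire trajectory, and the analyst need not know that $H$ exists.

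**Example 2 (Why slices are needed).** Take one process with $q\ge3$ levels, $k=1$ and $T\ge6$. Let the edges be $X_t\to X_{t+1}$, $X_2\to X_t$ for all $t\ge3$, and $X_1\to X_T$. Averaging the table of $X_T$ over $P(X_1\mid X_2)$ removes the edge $X_1\to X_T$ and changes no margin on five consecutive waves. Generically $P[\mathbf R_t;\mathbf F_t]$ and $P[\mathbf R_t;\mathbf F_t^+]$ both have rank $q^2$ for every interior $t$. The rank has therefore stabilised in every window, yet a direct effect of $X_1$ on $X_T$ is invisible. Condition (C1) rejects this case: at $t=4$ the $X_2$-slices have rank $q$.

## 6. Window length and informativeness

Theorem 5 applies to every graph. We now show that its conditions are met in broad classes of longitudinal models.

A *process* contributes one variable to each wave, always with the same state space. A *lifelong variable* is a latent variable that has no parents and may have children in any wave. In this section the anchors consist of the same processes in every wave. The conditional probability tables of different waves are free parameters.

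**Definition 7.** Consider finitely many processes and lifelong variables.

- (i) They form a *repeating system of order $p\ge1$* if edges among the processes have lags in $\{0,\dots,p\}$, and every edge, including those out of lifelong variables, is repeated at all waves where both of its endpoints exist.
- (ii) They form a *first-order system* if edges among the processes have lag 0 or 1, and every process is a parent of its own next value. The remaining edges may change from wave to wave. Further latent variables are allowed if each has no parents and has all its children in one wave.

**Theorem 8 (Overlap in time).** *Consider a repeating system of order $p$. Let $N$ be the number of joint values of the lifelong variables and $p$ consecutive waves of all processes. If $k\ge N^2+p$, then for every $T\ge2k+3$ condition (C1) holds for almost every $\theta$.*

No condition is placed on the latent part of the graph. Under Assumption 1, the life-course law of the anchors in any repeating system is thus generically identified from windows of a length that does not depend on $T$. The bound on $k$ is crude, but the algorithm does not use it, and any $k$ that passes the checks will do.

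For first-order systems the bound is logarithmic in the numbers of levels, and satellites are covered too. A *route* from a process or lifelong variable is a directed chain of processes that leads from it to an anchor process, with each link present at all waves with a fixed lag.

**Theorem 9 (Overlap in time and variables).** *Consider a first-order system whose non-anchor processes and lifelong variables are $Y^1,\dots,Y^c$. Suppose that $Y^j$ has $q_j$ levels and a route with $d_j$ links, and that the satellites belong to the non-anchor processes. If*
$$k\ \ge\ \sum_{j=1}^c\big(\lceil\log_2q_j\rceil+d_j\big),$$
*then in every $k$-design (C1) and (C2) hold for almost every $\theta$. Under Assumption 1, tRF then returns the joint law and the PAG.*

**Example 3 (Series that are never measured together).** Take a three-level anchor process $X$ and binary processes $A^1,\dots,A^c$ with $c\ge3$. Each process affects its own next value. Add the edges $A^j_t\to X_{t+1}$ and $A^j_t\to A^{\sigma(j)}_{t+1}$, where $\sigma$ is an unknown cycle of length $c$. Let $k=2c$ and $T\ge2k+4$. Dataset $j$ contains $X$ at all waves and $A^j$ at the interior waves.

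Any two such cycles are conjugate by a permutation that fixes $j$. The independence model of dataset $j$ is therefore the same for all $\sigma$. The joint PAGs are all different, since for $i\ne j$ the measured variables $A^i_t$ and $A^j_{t+1}$ are adjacent exactly when $\sigma(i)=j$. A method that uses only the independence models of the datasets, such as tIOD, cannot exclude any of these $(c-1)!$ PAGs. It cannot decide a single one of these adjacencies. By Theorem 9, tRF recovers $\sigma$ and the whole joint law for almost every parameter.

The last result shows that the window of tRF cannot be shortened in general.

**Theorem 10 (Exact number of waves).** *Let $q\ge3$, $k\ge1$ and $T\ge2k+3$. Let $X$ be a measured process with $q$ levels and $H$ a latent process with $q^k$ levels. Let $H_t\to X_t$, and let both variables of each wave be parents of both variables of the next. For almost every $\theta$:*

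- *(i) Condition (C1) holds. The margins on $2k+3$ consecutive waves therefore identify $P(X_{1:T})$ among all models satisfying Assumptions 1 and 2.*
- *(ii) The margins on $2k+2$ consecutive waves do not. They are reproduced by infinitely many models that satisfy both assumptions and have different laws of $(X_1,X_T)$.*

The proofs of Theorems 8 to 10 are in Appendix C. Theorem 8 rests on the stabilisation of a chain of algebraic varieties. Theorems 9 and 10(i) use parameters under which the anchors spell out the hidden state.

## 7. Discussion

We have shown that short overlapping cohorts can determine the joint law of variables that are never measured together, and can confirm that they do so. The additional information comes from rank constraints, which persist when latent confounding has removed all conditional independencies.

The results concern the oracle case. With $m$ observations per dataset, the empirical tables converge at rate $m^{-1/2}$. Discarding singular values below $m^{-1/4}$ therefore gives the correct ranks with probability tending to one, and a consistent estimate of the joint law. We do not claim uniform convergence. The trace of a long-range effect passes through many waves and can be very weak, so that very large samples may be needed to detect it.

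Our conditions are sufficient, and they are sharp for the family in Theorem 10. We have not shown that they are necessary in general, so a failed check does not prove non-identifiability. Assumption 1 is more demanding for satellites than for anchors, since it requires a direct effect on a shared variable. We also assume a common population, which excludes cohort effects and selective survival.

Theorem 9 answers the question of Bang and Didelez (2025) about overlapping components of a time series for first-order panels with age-varying mechanisms. Exactly stationary mechanisms form a null set and are not covered by our genericity statements, although Theorem 5 applies to them whenever they are rank faithful. Binary anchors, continuous variables and satellites in systems of higher order remain open.

## Appendix A. Terminology

**Models.** The parameter set $\Theta$ is the product of the closed probability simplices, one for each node and each value of its parents. The law of $\mathbf V\cup\mathbf L$ is the product of the tables. The PAG of $\mathcal D$ over $\mathbf V$ is determined by the d-separations among $\mathbf V$. Given these, it is computed by the FCI algorithm (Zhang, 2008) or by the simple tFCI algorithm (Bang and Didelez, 2025).

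**Summation.** Removing variables from $\mathbf R$ or $\mathbf C$ amounts to summing rows or columns of $P[\mathbf R;\mathbf C]$, and so cannot increase the rank. If $\mathbf R\subseteq\mathbf R'$, the row space of $P[\mathbf R;\mathbf C]$ is contained in that of $P[\mathbf R';\mathbf C]$. We use these facts without comment, for slices as well as for tables.

**Shift.** Let $b>t$, and let $x$ be a value of $\mathbf X_{t+1}$. Consider the linear map that takes a function of $\mathbf X_{t:b}$, sums out $\mathbf X_t$ and multiplies by the indicator of $\mathbf X_{t+1}=x$. For any $\mathbf R$ disjoint from $\mathbf X_{t+1}$, it sends row $\rho$ of $P[\mathbf R;\mathbf X_{t:b}]$ to row $(\rho,x)$ of $P[\mathbf R\cup\mathbf X_{t+1};\mathbf X_{t+1:b}]$. We call these maps *shifts*. They preserve linear relations among rows.

**Generic ranks.** The entries of a table or slice are polynomials in $\theta$. A minor that is non-zero at one point of $\Theta$, possibly on the boundary, is non-zero almost everywhere. Each table or slice therefore attains its maximal rank almost everywhere. There are finitely many tables, so Assumption 2 holds almost everywhere.

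**Faithfulness.** Let $\mathbf A,\mathbf B,\mathbf S\subseteq\mathbf V$ be disjoint. The table $P[\mathbf A\cup\mathbf S;\mathbf B\cup\mathbf S]$ is block diagonal, with one block for each value of $\mathbf S$. For a positive law, its rank equals the number of blocks exactly when $\mathbf A$ and $\mathbf B$ are independent given $\mathbf S$. Under Assumption 2, an independence of $P$ thus holds for every positive $\theta$. Meek (1995) proved that for almost every $\theta$ the only conditional independencies are the d-separations. Hence $P$ is faithful on $\mathbf V$.

## Appendix B. Pseudo-algorithm

Let $Q$ be an array indexed by $\mathbf F_t$ and further variables $\mathbf Y$. To *extend $Q$ by $B_t$* means to replace the row vector $Q(y,\cdot)$ by $Q(y,\cdot)B_t$, for each value $y$ of $\mathbf Y$. The result is indexed by $\mathbf Y$ and $\mathbf F_t^+$.

**Algorithm 1: tiered rank fusion (tRF)**

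*Input:* the tiered ordering, the anchors, and the margins of a $k$-design.

1. If (C1) or (C2) fails, return "undecided".
2. Extend $P(\mathbf X_{1:2k+3})$ successively by $B_{k+3},\dots,B_{T-k-1}$ to obtain $P(\mathbf X_{1:T})$.
3. For each satellite $A$, with $t=\tau(A)$, extend $P(\{A\}\cup\mathbf R_t\cup\mathbf G_t)$ successively by $B_{t+k+2},\dots,B_{T-k-1}$ to obtain $P(\{A\}\cup\mathbf X_{t-k-1:T})$.
4. Set $\mathbf A=\emptyset$. For each satellite $A$ in order of non-decreasing wave $t=\tau(A)$, compute
$$P[\mathbf A\cup\mathbf X_{1:t};\,\mathbf X_{t:T}\cup\{A\}]=P[\mathbf A\cup\mathbf X_{1:t};\mathbf X_{t:T}]\;P[\mathbf R_t;\mathbf X_{t:T}]^\dagger\;P[\mathbf R_t;\mathbf X_{t:T}\cup\{A\}],\tag{1}$$
and add $A$ to $\mathbf A$.
5. Return $P(\mathbf V)$ and the PAG computed from its conditional independencies.

The lists of matrices in steps 2 and 3 may be empty.

## Appendix C. Proofs

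**Proof of Proposition 3.** Let $W$ be the row space of $P[\mathbf R;\mathbf C]$, and let $r=\dim W$. Fix a level $\alpha$ of $A$ and a level $z$ of $Z$. Choose levels $z',z''$ of $Z$ such that $z,z',z''$ are distinct.

Define $\theta'\in\Theta$ by changing only the table of $Z$. For every value of the parents with $A=\alpha$, move all probability from $z$ to $z'$. Write $P'=P_{\theta'}$. By the product form of the law, configurations of $\mathbf V\cup\mathbf L$ with $Z=z''$ keep their probabilities. Configurations with $Z=z$ keep their probabilities if $A\ne\alpha$ and receive probability zero if $A=\alpha$.

The slice $Z=z''$ of $P'[\mathbf R;\mathbf C]$ is thus unchanged, and by hypothesis it spans $W$. By Assumption 2, $P'[\mathbf R;\mathbf C]$ has rank at most $r$. Hence all of its rows lie in $W$. For any value $\rho$ of $\mathbf R$ with $Z=z$, we obtain
$$P(\mathbf R=\rho,A=\alpha,\mathbf C=\cdot)=P(\mathbf R=\rho,\mathbf C=\cdot)-P'(\mathbf R=\rho,\mathbf C=\cdot)\in W .$$
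Since $\alpha$ and $z$ were arbitrary, every row of $P[\mathbf R\cup\{A\};\mathbf C]$ lies in $W$. The column version follows by transposition. ∎

**Proof of Lemma 4.** Let $r$ be the common rank. Write $P[\mathbf R';\mathbf C']=UO$, where $U$ has $r$ columns and $O$ has $r$ rows. Let $\Sigma$ and $\Sigma'$ be the summation matrices with $P[\mathbf R;\mathbf C]=(\Sigma U)(O\Sigma')$. This product has rank $r$, so $\Sigma U$ has full column rank and $O\Sigma'$ has full row rank. Its Moore–Penrose inverse is therefore $(O\Sigma')^\dagger(\Sigma U)^\dagger$. The right-hand side of the claim equals
$$U\,(O\Sigma')(O\Sigma')^\dagger\,(\Sigma U)^\dagger(\Sigma U)\,O=UO. \qquad ∎$$

For interior $t$, let $\mathbf E_t$ consist of $\mathbf X_{1:t}$ and all satellites in waves before $t-k-1$.

**Lemma 11.** *Let Assumptions 1 and 2 and (C1) hold. For every interior $t$:*

- *(a) $P[\mathbf E_t;\mathbf F_t^+]$ has rank $r_t$.*
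- *(b) For every $u\le t-k-1$, every row $\mathbf X_u$-slice of $P[\mathbf X_{u:t};\mathbf F_t^+]$ has rank $r_t$.*
- *(c) For every $\mathbf Y\subseteq\mathbf E_t$, we have $P[\mathbf Y;\mathbf F_t^+]=P[\mathbf Y;\mathbf F_t]\,B_t$.*

**Proof.** We use induction on $t$. Put $a=t-k-1$. By (C1), $P[\mathbf R_t;\mathbf F_t]$ has rank $r_t$.

We first show that the slices in (b) have rank at least $r_t$. For $u=a$ this follows from (C1). If $u<a$, then $t-1$ is interior. By (a) and (b) at $t-1$, the slice $\mathbf X_u=z$ of $P[\mathbf X_{u:t-1};\mathbf F_{t-1}^+]$ spans every row of $P[\mathbf X_{1:t-1};\mathbf F_{t-1}^+]$. The shifts take functions of $\mathbf F_{t-1}^+=\mathbf X_{t-1:t+k}$ to functions of $\mathbf F_t$. Applying them shows that the slice $\mathbf X_u=z$ of $P[\mathbf X_{u:t};\mathbf F_t]$ spans every row of $P[\mathbf X_{1:t};\mathbf F_t]$. Its rank is thus at least $r_t$, and the same holds with columns $\mathbf F_t^+$.

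Now start from $\mathbf R=\mathbf R_t$ and add the remaining variables of $\mathbf E_t$ one at a time, later waves first. Suppose that the current table $P[\mathbf R;\mathbf F_t^+]$ has rank $r_t$, and let the next variable $A$ lie in wave $u-1$. Then $u\le a$ and $\mathbf X_{u:t}\subseteq\mathbf R$. By Assumption 1, $A$ has a child $Z\in\mathbf X_u$ with at least three levels. The row space of each $Z$-slice of $P[\mathbf R;\mathbf F_t^+]$ contains that of some $\mathbf X_u$-slice of $P[\mathbf X_{u:t};\mathbf F_t^+]$. Each $Z$-slice therefore has rank $r_t$. By Proposition 3, adding $A$ leaves the rank equal to $r_t$.

This proves (a), and with it the upper bound in (b). Lemma 4 gives (c) for $\mathbf Y=\mathbf E_t$, and summing rows gives the general case. ∎

**Proof of Theorem 5.** Step 2 of the algorithm is correct by Lemma 11(c). So is step 3, because a satellite in wave $t$ belongs to $\mathbf E_s$ for all interior $s\ge t+k+2$.

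Let $A$ be a satellite in wave $t$. By Lemma 11(c), every row of $P[\mathbf X_{1:t};\mathbf X_{t:T}]$ arises from the corresponding row of $P[\mathbf X_{1:t};\mathbf F_t^+]$ by the same linear map, namely extension by $B_{t+1},\dots,B_{T-k-1}$. By Lemma 11(a), this table has rank at most $r_t$. In the same way, $P[\mathbf R_t\cup\{A\};\mathbf X_{t:T}]$ arises from $P[\mathbf R_t\cup\{A\};\mathbf G_t]$ by the extensions of step 3, so by (C2) it has rank at most $r_t$. Both row spaces contain that of $P[\mathbf R_t;\mathbf X_{t:T}]$, whose rank is at least $r_t$. Hence the three tables
$$P[\mathbf R_t;\mathbf X_{t:T}],\qquad P[\mathbf X_{1:t};\mathbf X_{t:T}],\qquad P[\mathbf R_t\cup\{A\};\mathbf X_{t:T}]\tag{2}$$
have the same row space, of dimension $r_t$.

For a set $\mathbf A$ of satellites, let $I(\mathbf A,t)$ be the statement that $P[\mathbf A\cup\mathbf X_{1:t};\mathbf X_{t:T}]$ and $P[\mathbf X_{1:t};\mathbf X_{t:T}]$ have the same row space. It is trivial for $\mathbf A=\emptyset$. Applying the shifts shows that $I(\mathbf A,t)$ implies $I(\mathbf A,t+1)$.

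Suppose that $I(\mathbf A,t)$ holds when step 4 reaches the satellite $A$ in wave $t$. Then $P[\mathbf A\cup\mathbf X_{1:t};\mathbf X_{t:T}]$ has rank $r_t$. Let $Z\in\mathbf X_{t+1}$ be a child of $A$ with at least three levels. By the first part of (C2), every column $Z$-slice of this table has rank $r_t$. The column version of Proposition 3 gives
$$\operatorname{rank}P[\mathbf A\cup\mathbf X_{1:t};\,\mathbf X_{t:T}\cup\{A\}]=r_t=\operatorname{rank}P[\mathbf R_t;\mathbf X_{t:T}].$$
Lemma 4 now yields (1). All three factors on its right-hand side are known at this point.

Restrict (1) to the columns with $A=\alpha$, for each $\alpha$ in turn. This shows that every row of $P[\mathbf A\cup\{A\}\cup\mathbf X_{1:t};\mathbf X_{t:T}]$ is a linear combination of rows of the third table in (2). Hence $I(\mathbf A\cup\{A\},t)$ holds. By induction, step 4 ends with $P(\mathbf V)$.

Since $P$ is faithful on $\mathbf V$, step 5 returns the correct PAG. The checks and the output depend only on the given margins, which proves the last assertion. ∎

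**Proof of Theorem 6.** Fix an interior $t\ge s+k+1$. Let $\eta$ range over the parameters that differ from the true one only in the tables of the intervened anchors. As coordinates, use the entries of these tables with one reference level of each variable omitted. Put $M(\eta)=P_\eta[\mathbf X_{1:t};\mathbf F_t^+]$.

By Lemma 11(a) and Assumption 2, $M(\eta)$ always has rank at most $r_t$. For each anchor $D$ in a wave up to $s$, Lemma 11(b) shows that all row $D$-slices have rank $r_t$ at the true parameter. This remains so on an open box around that parameter. On this box, each such slice spans the row space of $M(\eta)$.

Changing one coordinate moves probability between two levels of one anchor $Z$, at one value $\pi$ of its parents. If $Z$ has a third level, the slice at that level is unchanged. Otherwise $Z$ has an anchor parent $D$, which lies in a wave up to $s$. The slice at any level of $D$ other than the one in $\pi$ is then unchanged. In both cases the row space stays the same. It is therefore constant on the box.

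By Lemma 11(c), every vector in this row space equals its $\mathbf F_t$-margin multiplied by $B_t$. Thus $M(\eta)=P_\eta[\mathbf X_{1:t};\mathbf F_t]B_t$ on the box. The matrix $B_t$ is fixed, so both sides are polynomials in $\eta$, and the identity holds for all $\eta$. Using it for $t=s+k+1,\dots,T-k-1$ gives the last claim. ∎

**Proof of Theorem 8.** For $t\ge p$, let $\mathbf S_t$ consist of the lifelong variables and all processes in waves $t-p+1,\dots,t$. This is a Markov chain with $N$ states. Its transition matrix $K$ is the same polynomial function of the next wave's tables at every $t$. Let $\Delta_x$ be the diagonal matrix that indicates the states whose current anchors equal $x$.

For $m\ge p$ let $U_m=P_\theta[\mathbf X_{1:m};\mathbf S_m]$. For $f\ge0$ let $O_f$ be the matrix of probabilities of $\mathbf X_{m:m+f}$ given $\mathbf S_m$. It is a polynomial function of the tables of the next $f$ waves, and this function does not depend on $m$. We have
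$$P_\theta[\mathbf X_{1:m};\mathbf X_{m:m+f}]=U_mO_f,$$
and the two factors involve disjoint parameters. Let $h(m,f)$ be the maximal rank of this product.

*Step 1: $h$ is constant for $m\ge N^2+p$ and $f\ge N^2$.* Consider the real $N\times N$ matrices whose rows lie in the row space of $U_m$ for some $\theta$, and let $\mathcal U_m$ be the Zariski closure of this set. It is the closure of the image of the polynomial map $(\Lambda,\theta)\mapsto\Lambda U_m$, and so it is irreducible. If later waves ignore wave 1, they form a copy of the system started at wave 2. This shows that $\mathcal U_m\subseteq\mathcal U_{m+1}$.

The rows of $U_{m+1}$ are the rows of the matrices $U_mK\Delta_x$. Hence $\mathcal U_{m+1}$ is the closure of the set of matrices
$$\sum_x\Lambda_xMK\Delta_x,$$
where $M\in\mathcal U_m$, the $\Lambda_x$ are arbitrary $N\times N$ matrices, and $K$ is any transition matrix of the system. This rule does not depend on $m$. Once two consecutive varieties agree, all later ones agree with them. A chain of irreducible varieties in $\mathbb R^{N^2}$ has at most $N^2$ strict inclusions, so $\mathcal U_m$ is constant for $m\ge N^2+p$.

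Define $\mathcal O_f$ in the same way from the column space of $O_f$. Summing out the last wave shows that $\mathcal O_f\subseteq\mathcal O_{f+1}$. The columns of $O_{f+1}$ are those of the matrices $\Delta_xKO_f$, with $O_f$ taken one wave later. The same argument shows that $\mathcal O_f$ is constant for $f\ge N^2$.

An upper bound on rank is a Zariski closed condition. Therefore $h(m,f)$ is the maximal rank of $MM'$ over $M\in\mathcal U_m$ and $M'\in\mathcal O_f$. It takes a constant value $h^*$ in the stated range.

*Step 2: the slices attain $h^*$.* Let $t$ be interior. For every $\theta$, the rank of $P_\theta[\mathbf R_t;\mathbf F_t^+]$ is at most $h(t,k+1)=h^*$. Now make the process variables before wave $t-k$ uniform regardless of their parents, and let all later variables ignore them. The waves from $t-k$ onwards form a copy of the system. Every $\mathbf X_{t-k-1}$-slice of $P_\theta[\mathbf R_t;\mathbf F_t]$ is then a positive multiple of $P_\theta[\mathbf X_{t-k:t};\mathbf F_t]$. For a suitable choice of the remaining tables this has rank $h(k+1,k)=h^*$. The slices thus have rank $h^*$ almost everywhere, and (C1) holds with $r_t=h^*$. ∎

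**Proof of Theorem 9.** Fix an interior $t$. Let $\mathbf S_t$ consist of the lifelong variables and all processes at wave $t$, and let $N$ be its number of values. Given $\mathbf S_t$, the measured variables up to wave $t$ are independent of $\mathbf X_{t:T}$. Every table in (C1) and (C2) at $t$ therefore factors through $\mathbf S_t$ and has rank at most $N$. It suffices to find, for each of the two kinds of slice, a parameter at which these slices have rank $N$. Almost everywhere all the ranks in (C1) and (C2) then equal $N$, using $\mathbf F_t^+\subseteq\mathbf G_t$.

We may take shortest routes and order the indices so that $d_1\le\dots\le d_c$. The intermediate processes on the route of $Y^j$ then have indices below $j$. Put $b_j=\lceil\log_2q_j\rceil$. In the constructions below, a process keeps its previous value unless stated otherwise.

A *reading block* for $Y^j$ consists of $b_j+d_j$ consecutive waves, throughout which $Y^j$ is constant. In waves $2,\dots,b_j+1$ of the block, the next process on the route takes the binary digits of $Y^j$ as its values. Each further process on the route copies these digits from its predecessor. Each of the remaining $d_j-1$ links delays them by at most one wave, so all digits appear in an anchor within the block. The block alters only anchors and processes $Y^i$ with $i<j$. All $c$ blocks together fit into $k$ waves.

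*The past.* Let the lifelong variables, $\mathbf X_{t-k-1}$ and $\mathbf X_t$ be uniform regardless of their parents. Place blocks for $Y^c,\dots,Y^1$, in this order, in waves $t-k,\dots,t-1$. If $Y^j$ is a process, redraw it uniformly in the first wave of its block. No later block alters it, so it keeps this value up to wave $t$. Then $\mathbf S_t$ is uniform, is independent of $\mathbf X_{t-k-1}$, and is a function of $\mathbf X_{t-k:t}$. In each $\mathbf X_{t-k-1}$-slice of $P_\theta[\mathbf R_t;\mathbf S_t]$, the $N$ columns have disjoint non-empty supports. Each such slice has full column rank.

*The future.* Place blocks for $Y^1,\dots,Y^c$, in this order, in waves $t+1,\dots,t+k$. Each $Y^j$ is read before it is altered, so $\mathbf F_t$ determines $\mathbf S_t$. The matrix of probabilities of $\mathbf F_t$ given $\mathbf S_t$ then has full row rank. Multiplying the two factors shows that the slices in (C1) have rank $N$.

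For the slices in (C2), draw $\mathbf X_{t+1}$ uniformly and place the future blocks in waves $t+2,\dots,t+k+1$. Every column $\mathbf X_{t+1}$-slice of the matrix of probabilities of $\mathbf F_t^+$ given $\mathbf S_t$ then has full row rank, and the same conclusion follows.

The last assertion follows from Theorem 5, since almost every $\theta$ is positive and rank faithful. ∎

**Proof of Theorem 10.** Identify the values of $H$ with strings of $k$ values of $X$.

(i) We argue as for Theorem 9, with $N=q^{k+1}$. Because of the edge $H_t\to X_t$, a reading block needs only $k$ waves. In its $i$th wave, $X$ equals the $i$th symbol of $H$. Assumption 1 holds, so Theorem 5 gives identification.

(ii) Let $\mathcal Q$ be the affine space of real arrays on $X_{1:T}$ that sum to one. Let $\mu(Q)$ be the family of margins of $Q$ on $2k+2$ consecutive waves. A *signed chain* on the states $(x,h)$ consists of a real initial vector summing to one and real transition matrices with unit row sums. Summing out $H$ maps the signed chains polynomially into $\mathcal Q$.

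*Step 1: signed chains reproduce almost all families of margins.* Let $Q\in\mathcal Q$ be positive. Define $q^k\times q^k$ matrices by
$$M_t^x(y,h)=Q(X_{t-k:t-1}=y,\ X_t=x,\ X_{t+1:t+k}=h)$$
for $k+1\le t\le T-k$, and
$$J_t^{x,x'}(y,h')=Q(X_{t-k:t-1}=y,\ X_t=x,\ X_{t+1}=x',\ X_{t+2:t+k+1}=h')$$
for $k+1\le t<T-k$. Each $\det M_t^x$ is a non-zero polynomial on $\mathcal Q$. On a non-empty open set of positive $Q$, all $M_t^x$ are therefore invertible. For such $Q$, define a signed chain as follows.

- For $t\le k$, $H_t$ stores $X_{1:t-1}$, and $X_t$ is drawn from $Q(X_t\mid X_{1:t-1})$.
- The pair $(X_{k+1},H_{k+1})$ is drawn from $Q(X_{k+1},X_{k+2:2k+1}\mid X_{1:k})$.
- For $k+1\le t<T-k$, the transition from $(x,\cdot)$ at wave $t$ to $(x',\cdot)$ at wave $t+1$ is $(M_t^x)^{-1}J_t^{x,x'}$.
- After wave $T-k$, $H$ stays fixed and $X$ outputs its $k$ symbols in order.

Transitions out of unused states are arbitrary. The rows sum to one, because $\sum_{x'}J_t^{x,x'}\mathbf 1=M_t^x\mathbf 1$.

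We claim that, for $k+1\le t\le T-k$, the signed law of $X_{t+1:t+k}$ starting from state $(x,h)$ at wave $t$ is the point mass at $h$. This holds at $t=T-k$. If it holds at $t+1$, then the signed law of $X_{t+1:t+k+1}$ starting from $(x,h)$ is given by row $h$ of the matrices $(M_t^x)^{-1}J_t^{x,x'}$. Summing out $X_{t+k+1}$ gives row $h$ of $(M_t^x)^{-1}M_t^x$, which proves the claim.

Next, the signed law of $(X_{t-k:t-1},X_t,H_t)$ is given by the matrices $M_t^x$. This holds at $t=k+1$ by construction. If it holds at $t<T-k$, then one transition shows that the signed law of $(X_{t-k:t-1},X_t,X_{t+1},H_{t+1})$ is given by the matrices $J_t^{x,x'}$. Summing out $X_{t-k}$ gives the statement at $t+1$. By the claim, we may also replace $H_{t+1}$ with $X_{t+2:t+k+1}$ in this law. Hence the chain has the same margin as $Q$ on $X_{t-k:t+k+1}$. These intervals are all the runs of $2k+2$ waves, so the chain reproduces $\mu(Q)$.

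*Step 2: rank faithful alternatives exist.* By Step 1, the image of the polynomial map from signed chains to $\mu(\mathcal Q)$ contains an open set. By Sard's theorem its differential is surjective at some point, and hence outside a proper algebraic subset. Preimages of null sets under this map are therefore null. The positive parameters $\theta$ correspond diffeomorphically to the positive chains, which form an open set of signed chains.

Consider the complete DAG on $X_1,\dots,X_T$, directed in time. It satisfies Assumption 1 and represents every positive law. Almost every positive law is rank faithful to it. By Fubini's theorem, this remains true within the fibre $\mu^{-1}(w)$ for all $w$ outside a null set. For almost every $\theta$, it is therefore true within the fibre through $P_\theta$.

The positive laws in this fibre form a non-empty relatively open set. Let $g\ne0$ be a function on the levels of $X$ that sums to zero. No run of $2k+2$ waves contains both wave 1 and wave $T$, so the fibre contains $P_\theta+\varepsilon\,g(x_1)g(x_T)$ for every $\varepsilon$. The margin on $(X_1,X_T)$ is thus a non-constant affine function on the fibre, and each of its level sets is null. It consequently takes infinitely many values on the positive rank faithful laws in the fibre. ∎
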